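# Minimax rates for dissociative effects with continuous treatments and continuous post-treatment variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the treatment and mediator are both continuous, a principal stratum is an entire treatment-mediator trajectory, and a unit is dissociative if its trajectory has small range. Antonelli et al. (2023) identify effects among these units under principal ignorability and a Gaussian process model with known kernel. We ask how accurately such effects can be estimated. The answer depends on the Hölder index $H$ of the trajectories, a feature of the kernel that leaves no trace in the observed data. For sufficiently smooth regression functions, 1) we show that the size of the dissociative stratum, and dose-averaged effects within it, are root-$n$ estimable if and only if trajectories are rougher than Brownian motion, 2) we find the exact minimax rate for every $H$, including the squared exponential kernel, 3) we construct an estimator attaining this rate, which is asymptotically normal when $H<1/2$, and 4) we give a dose randomization scheme that restores root-$n$ inference whenever $H<1$.

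## 1 Introduction and background

Principal stratification (Frangakis and Rubin, 2002) groups units by the joint potential values of a mediator. Effects among units whose mediator does not respond to treatment are called dissociative, and they measure the part of a treatment effect that bypasses the mediator. Antonelli et al. (2023) extended this idea to continuous treatments. They model the treatment-mediator trajectory as a Gaussian process and define the dissociative stratum by a bound on its range.

Theory for continuous mediators has mostly concerned identification (Jiang and Ding, 2021; Wu and Antonelli, 2024), and the available results on estimation are for binary treatments. Assuming principal ignorability and a known copula, Lu et al. (2023) and Zhang and Yang (2024) obtain root-$n$ inference for projections and for fixed-bandwidth averages of principal causal effects. For continuous treatments without principal strata, the exposure-response curve at one dose is not root-$n$ estimable (Kennedy et al., 2017), but its integral against a bounded weight is.

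These results suggest that root-$n$ inference should be possible once we average over both doses and strata. We show that this is false in general. Even the proportion of dissociative units can fail to be root-$n$ estimable, in a randomized experiment with uniform doses and a known kernel. The cause is not limited overlap, as it is in Khan and Tamer (2010). Trajectories tend to attain their extremes near the ends of the dose interval, and smoother trajectories do so more often. Membership in the dissociative stratum then depends heavily on a narrow band of doses that few units receive. We quantify this and obtain matching upper and lower bounds, which to our knowledge are the first minimax rates for these estimands.

The exponent in our rates comes from persistence theory. Molchan (1999) found the persistence exponent $1-H$ of fractional Brownian motion, and sharp asymptotics have recently been obtained (Mönch, 2026; arXiv:2612.33510). We claim no novelty for this exponent. We need it, however, for processes that have a drift, are not self-similar, and have their range held fixed, so we prove the required bounds directly. In doing so we use the telescoping of running maxima from Aurzada et al. (2018) and a translation argument of the kind used by Samorodnitsky and Shen (2013).

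## 2 Principal stratification framework

We observe $n$ independent copies of $(Y,S,T,X)$, with treatment $T\in[0,1]$ and covariates $X\in[0,1]^p$, $p\ge1$. The potential mediators and outcomes satisfy $S=S(T)$ and $Y=Y(T)$, and $\boldsymbol S=\{S(t)\}_{t\in[0,1]}$ is the trajectory. For a continuous function $u$, let $R(u)=\max_{[0,1]}u-\min_{[0,1]}u$, and let $\tau^+(u)$ and $\tau^-(u)$ be the first locations of the maximum and minimum. We write $E[F;A]$ for $E[F1_A]$.

### 2.1 Causal estimands

Fix $\epsilon>0$ and a bounded weight $\omega$ that is not almost everywhere zero. Our estimands are
$$
\pi=P\{R(\boldsymbol S)\le\epsilon\},\qquad 
\theta=\int_0^1\omega(t)\,E[Y(t)\mid R(\boldsymbol S)\le\epsilon]\,dt .
$$
For example, $\omega(t)=12(t-1/2)$ gives the least squares slope of the dissociative exposure-response curve. Integrating over $t$ removes the familiar difficulty of estimating a curve at a point, so any remaining difficulty is due to the stratum itself.

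### 2.2 Assumptions and identification

**Assumption 1** (Strong unconfoundedness and principal ignorability). The collection $\{S(t),Y(t)\}_t$ is independent of $T$ given $X$, and $E[Y(t)\mid \boldsymbol S,X]=\mu(t,S(t),X)$ for some function $\mu$.

**Assumption 2** (Gaussian trajectories). We have $\boldsymbol S=m(\cdot,X)+U$, where $U$ is a continuous, centered, stationary Gaussian process independent of $X$. Its kernel $K$ is known, and one of the following holds:

- $K$ has a spectral density bounded above and below by positive multiples of $(1+|y|)^{-1-2H}$, for some $0<H<1$.
- $K(t,t')=\sigma^2\exp\{-(t-t')^2/\rho\}$, in which case we set $H=1$.

Assumption 2 covers Matérn kernels of smoothness below one and the whole family $\sigma^2\exp(-|t-t'|^{2H}/\rho)$, $0<H\le1$. The value $H=1/2$ gives Brownian roughness, and $H=1$ is the kernel used by Antonelli et al. (2023).

Let $f(t\mid x)$ be the treatment density. Set $\beta=H+1/2$ if $H<1$ and $\beta=7/2$ if $H=1$.

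**Assumption 3** (Overlap and smoothness). For fixed $B\ge2$ and $\alpha>2\beta+(p+1)/2$, both $f$ and the density of $X$ lie in $[1/B,B]$. The functions $f,m,\mu$ have Hölder $C^\alpha$ norm at most $B$, and $E[e^{\lambda(Y-\mu)}\mid T,S,X]\le e^{B\lambda^2}$ for all real $\lambda$.

Let $\mathcal P$ be the set of laws satisfying these assumptions. Suppressing $x$, define
$$
w(m)=P\{R(m+U)\le\epsilon\},\qquad G(m,\mu)=E[\Psi(m+U);R(m+U)\le\epsilon],
$$
where $\Psi(u)=\int_0^1\omega(t)\mu(t,u(t))\,dt$. The identification formula of Antonelli et al. (2023) then reads
$$
\pi=E\,w\{m(\cdot,X)\},\qquad \theta=\psi/\pi,\qquad \psi=E\,G\{m(\cdot,X),\mu(\cdot,\cdot,X)\}.
$$
The principal score $w$ is the special case $\omega\equiv\mu\equiv1$ of $G$.

## 3 Minimax rates under principal ignorability

### 3.1 The threshold at Brownian roughness

Define
$$
r_n=\begin{cases}
n^{-1/2}, & 0<H<1/2,\\
(\log n/n)^{1/2}, & H=1/2,\\
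n^{-(\alpha+1-H)/(2\alpha+1)}, & 1/2<H\le1.
\end{cases}
$$

**Theorem 1** (Minimax rate). *Under Assumptions 1–3, the following hold for $\theta$, and likewise for $\pi$.*

*(a) The estimator $\hat\theta$ of Section 4 satisfies $\hat\theta-\theta=O_P(r_n)$ uniformly over $\mathcal P$.*

*(b) There is $c>0$ such that, for all large $n$ and every estimator $\tilde\theta$,*
$$\sup_{P\in\mathcal P}P(|\tilde\theta-\theta|\ge c\,r_n)\ge c .$$
*This remains true if the estimator is given $f$, $\mu$ and the law of $X$.*

The proof is in Appendix C. The observed data model involves $K$ only through the variance $K(t,t)$, so kernels that fit every data set equally well can lead to different rates. Under the squared exponential kernel, estimating the proportion of dissociative units is as hard as estimating an exposure-response curve at a single dose.

### 3.2 Sensitivity of the principal score to the mean trajectory

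Theorem 1 rests on a description of the derivative of $G$. Let
$$\ell(t)=\{t(1-t)\}^{-H}.$$
Let $\|\cdot\|_\circ$ be the $L^2$-Sobolev norm of order $H+1/2$ on $[0,1]$ if $H<1$, and the $C^3$ norm if $H=1$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$, and put $\phi_\delta=\phi(\cdot/\delta)$.

**Theorem 2** (Derivative of the principal score). *For $m$ and $\mu$ of $C^\alpha$ norm at most $B$, there is a signed measure $\nu$ on $[0,1]$ such that, whenever $\|m+h\|_{C^\alpha}\le B$,*
$$
\Big|G(m+h,\mu)-G(m,\mu)-\int h\,d\nu\Big|\le C\|h\|_\circ^2. \tag{1}
$$

*(a) If $H<1$, then $\nu$ has a density $\gamma$ with $|\gamma|\le C\ell$. If $H=1$, then $\nu$ has total variation at most $C$. Here and in (1), $C$ does not depend on $m$, $\mu$ or $h$.*

*(b) There are $m_*$ with $\|m_*\|_{C^\alpha}\le B/2$ and $c,\delta_0>0$ such that the measure $\nu_*$ for $w$ at $m_*$ satisfies*
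$$-\int\phi_\delta\,d\nu_*\ge c\,\delta^{1-H}\qquad\text{for all }0<\delta\le\delta_0.$$

We prove this in Appendices A and B. For intuition, a small perturbation $h$ changes the range of a path by about $h(\tau^+)-h(\tau^-)$. Thus $\nu$ records where paths on the boundary of the stratum attain their extremes. Root-$n$ estimation calls for a square integrable density, and $\ell$ is square integrable exactly when $H<1/2$. Part (b) needs a separate argument because maxima and minima contribute with opposite signs. For $w$, they cancel exactly when $m$ is constant.

## 4 Estimation and inference

### 4.1 A rate-optimal estimator

We first replace $\nu$ by a square integrable density $\tilde\gamma$. Divide $[0,1]$ into cells of length $\delta=1/\lceil n^{1/(2\alpha+1)}\rceil$. To *smooth* $\nu$ on a cell is to replace it there by the polynomial density of degree at most $\lfloor\alpha\rfloor$ with the same moments up to that order. We smooth on no cell if $H<1/2$, on the two end cells if $1/2\le H<1$, and on every cell if $H=1$.

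Let $q(t,s,x)=P\{R(\boldsymbol S)\le\epsilon\mid S(t)=s,X=x\}$, and define
$$
\Gamma=G(X)+\frac{\tilde\gamma(T,X)}{f(T\mid X)}\{S-m(T,X)\}+\frac{\omega(T)q(T,S,X)}{f(T\mid X)}\{Y-\mu(T,S,X)\}. \tag{2}
$$
Here $G$, $\tilde\gamma$ and $q$ are computed from $K$, $m(\cdot,X)$ and $\mu(\cdot,\cdot,X)$.

We use cross-fitting (Chernozhukov et al., 2018). Estimate $(f,m,\mu)$ on half of the sample as in Appendix C.1, average (2) over the other half, exchange the halves, and average the two results to obtain $\hat\psi$. Setting $\omega\equiv\mu\equiv Y\equiv1$ gives a summand $\Gamma_1$ and an estimator $\hat\pi$. Finally, let $\hat\theta=\hat\psi/\hat\pi$.

### 4.2 Root-$n$ inference and the choice of doses

**Theorem 3** (Asymptotic normality). *Suppose that one of the following holds.*

*(i) Assumptions 1–3 hold with $H<1/2$.*

*(ii) Assumptions 1–3 hold with $H<1$, except that $T$ is randomized from the $\mathrm{Beta}(1-H,1-H)$ distribution. In this case use the known $f$ and $\tilde\gamma=\gamma$ in (2).*

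*Then*
$$
\sqrt n(\hat\pi-\pi)\Rightarrow N\{0,\operatorname{Var}(\Gamma_1)\},\qquad 
\sqrt n(\hat\theta-\theta)\Rightarrow N\{0,\operatorname{Var}(\Gamma-\theta\Gamma_1)/\pi^2\}.
$$

The proof is in Appendix C.2. Part (ii) shows that, for $H<1$, an experimenter can avoid the loss in Theorem 1 by oversampling extreme doses. For the exponential kernel, this design is the arcsine law.

## 5 Discussion

With a continuous treatment, the kernel does more than fix the value of a dissociative effect. It also determines how quickly that effect can be learned. The common squared exponential choice gives the slowest rate in the family considered here. This suggests that sensitivity analyses should vary the roughness of the kernel as well as its length scale.

Our results have limits. The lower bounds are worst-case statements over a Hölder class. They carry over to larger models, such as those with an unknown kernel, but not to parametric models for $m$. We have not optimized the threshold on $\alpha$. Below it, root-$n$ estimation remains impossible for $H\ge1/2$, but we do not know the exact rates. We have also not studied finite-sample performance, or whether Bayesian credible intervals reflect the rates found here.

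## Appendix A: Location of the extremes of a trajectory

Constants $c,C>0$ may change from line to line. Regard $U$ as a process on $\mathbb R$, and let $\mathbb H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$. For $h\in\mathbb H$, let $\xi_h$ be the element of the closed linear span of $U$ with $E[\xi_hU(t)]=h(t)$. The Cameron–Martin theorem states that
$$
E\,F(U+h)=E\big[F(U)e^{\xi_h-\|h\|^2/2}\big], \tag{A.1}
$$
and the shift by $h$ adds $\langle g,h\rangle$ to $\xi_g$. We also use three standard facts about Gaussian measures: almost surely finite seminorms have all exponential moments, the measure is log-concave, and its support is the closure of $\mathbb H$ (Bogachev, 1998). Since the increments of $U$ are nondegenerate, its extremes on a compact interval are almost surely unique, also after adding a continuous drift (Kim and Pollard, 1990, Lemma 2.6).

In the rest of this appendix $H<1$. Then $\mathbb H$ is the Sobolev space of order $H+1/2$, so $\|\phi_\delta\|\le C\delta^{-H}$ for $\delta\le1$. Put $\|h\|_*=\|h\|+\|h'\|$. Since $\alpha>H+3/2$, we extend functions on $[0,1]$ so that $\|h\|_*\le C\|h\|_{C^\alpha}$.

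Let $[u]_I$ be the Hölder seminorm of order $H/2$ on $I$, with $[u]=[u]_{[0,1]}$. Given $g_1,g_2$ with $\|g_i\|_*\le C_0$, define
$$
N_I=[U]_I+\sum_{i=1}^2\sup_{t\in I}|\xi_{g_i(\cdot-t)}|.
$$
The process $t\mapsto\xi_{g_i(\cdot-t)}$ is jointly stationary with $U$, and its derivative has standard deviation $\|g_i'\|$. Hence $Ee^{2N_I}\le C$ for bounded $I$, and shifting $U$ by $h$ changes $N_I$ by at most $C\|h\|$. All constants depend on $g_1,g_2$ only through $C_0$.

**Lemma A.1.** *Let $N=N_{[-1,1]}$, $\kappa=(1-H)/H$, and $D_\delta=\max_{[0,\delta]}U-\max_{[2\delta,1/2]}U$. For $\delta\le1/8$ and $a\ge\delta^H$,*
$$E[e^N;D_\delta\ge-a]\le Ca^\kappa.$$

*Proof.* Let $M(t)=\max_{[t,1/2]}U$. For integers $j$ with $0\le j\delta\le1/4$, the translate of $(D_\delta)_+$ by $j\delta$ is at most $M(j\delta)-M((j+2)\delta)$. There are at least $1/(4\delta)$ such $j$, and these bounds sum to at most $2[U]$. Each corresponding translate of $N$ is at most $N_{[-1,2]}$. Stationarity therefore gives
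$$E[e^N(D_\delta)_+]\le C\delta. \tag{A.2}$$

Set $x(a)=a^{-\kappa}E[e^N;D_{a^{1/H}}\ge-a]$ for $a\le8^{-H}$, and $x(a)=a^{-\kappa}Ee^N$ otherwise. Since $D_\delta$ increases with $\delta$, it suffices to show that $x$ is bounded.

Take $a=\delta^H\le8^{-H}$ and $h=2a\phi_\delta$. Then $\|h\|\le C$, and shifting by $\pm h$ adds $\pm2a$ to $D_\delta$. By (A.1) and (A.2),
$$
E[e^{N-\xi_h};D_\delta\ge-a]\le CE[e^N;D_\delta\ge a]\le C\delta/a=Ca^\kappa,
$$
$$
E[e^{N+\xi_h};D_\delta\ge-a]\le CE[e^N;D_\delta\ge-3a]\le Ca^\kappa x(3a).
$$
Cauchy–Schwarz yields $x(a)^2\le C_1x(3a)$. Let $A\ge C_1$ bound $x$ on $(8^{-H},\infty)$. Then $x(3a)\le A$ implies $x(a)\le A$, and induction completes the proof. ∎

**Lemma A.2.** *For every interval $J\subset[0,1]$, we have $E[e^{N_{[0,1]}};\tau^+(U)\in J]\le C\int_J\ell$.*

*Proof.* Let $\tau$ be the maximizer of $U$ on $[0,1/2]$. Lemma A.1 gives $E[e^N;\tau\le\delta]\le C\delta^{1-H}$ for all $\delta\le1$. In particular, there is no mass at zero.

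Let $J=(t,t+\eta]\subset(0,1/2]$ with $\eta\le t$. If $\tau^+\in J$ and $0\le j\eta\le t$, then the maximizer on $[j\eta,j\eta+1/2]$ also lies in $J$. By stationarity, the expectation in the lemma is at most $E[e^N;\tau\in J-j\eta]$. The intervals $J-j\eta$ are disjoint subsets of $(0,2t]$, and there are at least $t/\eta$ of them. Averaging over $j$ gives the bound $C\eta t^{-H}\le C\int_J\ell$. Additivity and time reversal cover all other intervals. ∎

**Lemma A.3.** *Let $Z=m+U$ with $\|m\|_*\le C_0$. For intervals $J\subset[0,1]$ and $I\subset[\epsilon/2,\infty)$,*
$$E\big[e^{[Z]/2};\tau^\pm(Z)\in J,\ R(Z)\in I\big]\le C|I|\int_J\ell .$$

*Proof.* By symmetry it suffices to treat $\tau^+$. For integers $k\ge1$, let
$$\mathcal A_k=\{u:\tau^+(u)\in J,\ R(u)\in I,\ k-1\le[u]<k\}.$$
By (A.1) and summation over $k$, it is enough to prove
$$E[e^{\xi_m};U\in\mathcal A_k]\le Ck^{8/H}e^{-k}|I|\int_J\ell. \tag{A.3}$$

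On $\mathcal A_k$ we have $|\tau^+-\tau^-|\ge d_k:=(\epsilon/2k)^{2/H}$. Both sides of (A.3) are additive in $J$, so assume $|J|\le d_k/2$. Put $h=\operatorname{dist}(\cdot,J)^4\phi$, for which $\|h\|_*\le C$.

If $u+\lambda h$ and $u+\lambda'h$ both lie in $\mathcal A_k$ and $\lambda'<\lambda$, then evaluating the second path at the extremes of the first gives
$$R(u+\lambda'h)\ge R(u+\lambda h)+(\lambda-\lambda')(d_k/2)^4 .$$
So $\{\lambda\in[0,1]:u+\lambda h\in\mathcal A_k\}$ has measure at most $Ck^{8/H}|I|$. If this set is nonempty, then $u$ attains its maximum in $J$ and $[u]\ge k-C$. By (A.1),
$$
\begin{aligned}
E[e^{\xi_m};U\in\mathcal A_k]&=\int_0^1E\big[e^{\xi_m+\lambda\langle m,h\rangle-\lambda\xi_h-\lambda^2\|h\|^2/2};U+\lambda h\in\mathcal A_k\big]d\lambda\\
&\le Ck^{8/H}|I|\,e^{-k}\,E\big[e^{[U]+|\xi_m|+|\xi_h|};\tau^+(U)\in J\big].
\end{aligned}
$$
Lemma A.2 with $(g_1,g_2)=(m,h)$ proves (A.3). ∎

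**Lemma A.4.** *For $\delta\le1/8$ and $\eta\le\epsilon/2$,*
$$P\{\tau^+(U)\le\delta,\ \epsilon-\eta<R(U)\le\epsilon\}\ge c\,\eta\,\delta^{1-H}.$$

*Proof.* By monotonicity we may assume that $1/\delta$ is an integer.

*Step 1: oscillation near the endpoint.* Let $O$ be the range of $U$ on $[0,\delta]$. We show that
$$E[O^2;\tau^+\le\delta]\le C\delta^{1+H}. \tag{A.4}$$
The measure $Q=\delta^{H-1}P(\,\cdot\cap\{\tau^+\le\delta\})$ has mass at most $C$. Split $U=\sum_{j\ge0}U_j$ into independent spectral bands, with $\delta|y|>1$ for $j=0$ and $2^{-j}<\delta|y|\le2^{1-j}$ for $j\ge1$. Then $\operatorname{Var}U_j(t)\le C(2^j\delta)^{2H}$. For distinct $t,t'\in[0,\delta]$, the standard deviation $\sigma_j$ of $U_j(t)-U_j(t')$ is at most $C2^{-j(1-H)}|t-t'|^H$.

Write $U_j(t)-U_j(t')=\sigma_j\xi_h$. Then $\|h\|=1$, and $h=E[\xi_hU_j(\cdot)]$ satisfies $\|h\|_\infty\le C(2^j\delta)^H$. Since $\tau^+\le\delta$ implies $D_\delta\ge0$, (A.1) and Lemma A.1 give
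$$\int e^{\pm\xi_h}dQ\le C\delta^{H-1}P(D_\delta\ge-2\|h\|_\infty)\le C2^{j}.$$
Thus $\xi_h$ has $L^{2/H}(Q)$ norm at most $C(1+j)$. Summing over $j$, the increment $U(t)-U(t')$ has $L^{2/H}(Q)$ norm at most $C|t-t'|^H$. Dyadic chaining bounds the same norm of $O$ by $C\sum_{i\ge0}2^{iH/2}(2^{-i}\delta)^H\le C\delta^H$. This proves (A.4).

*Step 2: paths with small range.* Let $\Delta=\max_{[0,1]}U-\max_{[\delta,1]}U$, so that $0\le\Delta\le O\,1\{\tau^+\le\delta\}$. With $\bar M(t)=\max_{[t,t+1]}U$, the translate of $\Delta$ by $j\delta$ is at least $\bar M(j\delta)-\bar M((j+1)\delta)$. Summing over $0\le j<1/\delta$ gives
$$
\delta^{-1}E[\Delta;R(U)<\epsilon/2]\ge E\Big[(\bar M(0)-\bar M(1))_+;\ \max_{[0,2]}U-\min_{[0,2]}U<\epsilon/2\Big].
$$
The right side is positive because $U$ has full support in $C[0,2]$. Cauchy–Schwarz and (A.4) now give $P\{\tau^+\le\delta,R(U)<\epsilon/2\}\ge c\delta^{1-H}$.

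*Step 3: moving the range to $\epsilon$.* Fix a smooth $h$ supported in $(1/2,1)$, with $0\le h\le1=h(3/4)$. By Step 2 and Lemma A.2, for a large constant $A$ the event
$$\mathcal D=\{\tau^+\le\delta,\ R(U)<\epsilon/2,\ |\xi_h|\le A\}$$
has probability at least $c\delta^{1-H}$. On $\mathcal D$, the path $U-\lambda h$ has the same maximizer as $U$ for $\lambda\ge0$. Its range is 1-Lipschitz in $\lambda$, is below $\epsilon/2$ at $\lambda=0$, and is at least $\epsilon$ at $\lambda=\epsilon$. So $U-\lambda h$ belongs to the event $\mathcal A$ of the lemma for a set of $\lambda\in[0,\epsilon]$ of measure at least $\eta$. By (A.1),
$$
P(\mathcal A)=\frac1\epsilon\int_0^\epsilon E\big[e^{\lambda\xi_h-\lambda^2\|h\|^2/2};U-\lambda h\in\mathcal A\big]d\lambda\ge c\,\eta P(\mathcal D).\qquad∎
$$

## Appendix B: Proof of Theorem 2

Write $Z=m+U$. Along the way we also show that changing $m$ to $m+h$ changes $q$ by at most $C\|h\|_\circ$, uniformly in $(t,s)$. For this we use that, given $S(t)=s$, the trajectory is distributed as
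$$Z+\{s-Z(t)\}K(\cdot,t)/K(t,t). \tag{B.1}$$

### B.1 Rough trajectories

Let $H<1$. By (A.1), the map $\lambda\mapsto G(m+\lambda h,\mu)$ is smooth, with second derivative at most $C\|h\|^2$ in absolute value. Its derivative $\dot G(h)$ at zero is linear in $h$. Extending $h$ so that $\|h\|\le C\|h\|_\circ$ gives (1) with $\dot G(h)$ in place of $\int h\,d\nu$. The bound for $q$ follows from (B.1), since the laws of $U$ and $U+h$ are within $\|h\|$ in total variation.

*Proof of (a).* Let $\lambda>0$ satisfy $\lambda\|h\|_*\le1$, and let $\mathcal E$ be the event that exactly one of $Z$ and $Z+\lambda h$ has range above $\epsilon$. That path, say $Z'$, satisfies
$$\epsilon<R(Z')\le\epsilon+2\lambda|h(\tau^\pm(Z'))|$$
for at least one sign. Applying Lemma A.3 on increasingly fine partitions of $[0,1]$ gives $P(\mathcal E)\le C\lambda\int|h|\ell$. By (A.1), a factor $e^{\pm\xi_g}$ only changes the drift and a constant. Hence, for $\|g\|_*\le C_0$,
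$$E[\cosh\xi_g;\mathcal E]\le C\lambda\int|h|\ell. \tag{B.2}$$

Fix a smooth probability density $\chi$ on $\mathbb R$ that is positive exactly on $(0,1)$. Then $\int\chi U=\xi_{K\chi}$, where $K\chi=\int K(\cdot,t)\chi(t)dt$ has finite $\|\cdot\|_*$ norm. Put $\|\mu\|_\diamond=\sup_{t,s}e^{-|s|}(|\mu|+|\partial_s\mu|)$.

On $\mathcal E$ both paths have bounded range, so $|\Psi(Z+\lambda h)|\le C\|\mu\|_\diamond\cosh\xi_{K\chi}$. Also $E|\Psi(Z+\lambda h)-\Psi(Z)|\le C\lambda\|\mu\|_\diamond\int|h|$. With (B.2), these give
$$|\dot G(h)|\le C\|\mu\|_\diamond\int|h|\ell .$$
By $L^1$ duality, $\dot G(h)=\int h\gamma$ with $|\gamma|\le C\|\mu\|_\diamond\ell$. This proves (a).

We record a continuity bound for later use. If $m'=m+\eta g$ with $\|g\|_*=1$ and $0\le\eta\le C$, then the density in (A.1) for the shift $\eta g$ differs from one by at most $C\eta\cosh(C\xi_g)$. Inserting this factor in the difference quotient, using (B.2) with $\Psi$ bounded, and using linearity in $\mu$, we obtain
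$$|\gamma_{m',\mu'}-\gamma_{m,\mu}|\le C(\|m'-m\|_*+\|\mu'-\mu\|_\diamond)\,\ell. \tag{B.3}$$

*Proof of (b).* By Lemmas A.3 and A.4, there is a constant $A$ such that, for small $\delta$ and $\lambda$, the event
$$\mathcal D=\{\tau^+(U)\le\delta,\ \epsilon-\lambda<R(U)\le\epsilon,\ [U]\le A\}$$
has probability at least $c\lambda\delta^{1-H}$. By Arzelà–Ascoli, there is $c_1>0$ such that $\max u-\int\chi u\ge2c_1$ whenever $[u]\le A$ and $R(u)\ge\epsilon/2$.

For $r,\eta\in(0,1)$ to be chosen, put
$$\chi_r=r^{-1}\chi(\cdot/r),\qquad L=\int(\chi_r-\chi)U,\qquad m_*=\eta K(\chi_r-\chi).$$
Then $m_*$ is smooth, $\xi_{m_*}=\eta L$, and $|L|\le R(U)$. Let $h=\phi_\delta$ with $2\delta\le r$, and take $\lambda$ so small that $\lambda\|h\|_*\le1$. Define
$$
\mathcal E_1=\{R(U)\le\epsilon<R(U+\lambda h)\},\qquad \mathcal E_2=\{R(U+\lambda h)\le\epsilon<R(U)\}.
$$
The symmetry $U\mapsto-U$ gives $E[\sinh(\eta L);R(U)\le\epsilon]=0$. Combining this symmetry with (A.1),
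$$
w(m_*-\lambda h)-w(m_*+\lambda h)=2e^{-\|m_*\|^2/2}\big\{E[\sinh(\eta L);\mathcal E_1]-E[\sinh(\eta L);\mathcal E_2]\big\}. \tag{B.4}
$$

On $\mathcal E_1$, the path $Z'=U+\lambda h$ has its maximum in $[0,2\delta]$ and its range in $(\epsilon,\epsilon+\lambda]$. Hence $L\ge-r^{H/2}[Z']-\lambda$. On $\mathcal E_2$, the path $U$ has its minimum in $[0,2\delta]$ and its range in the same interval. Hence $L\le r^{H/2}[U]$. Lemma A.3 gives
$$E[L_-;\mathcal E_1]+E[L_+;\mathcal E_2]\le C(r^{H/2}+\lambda)\lambda\delta^{1-H}.$$

If $Ar^{H/2}<\min(c_1,\epsilon/2)$, then on $\mathcal D$ we have $L\ge c_1$ and $\tau^->2\delta$, so $\mathcal D\subset\mathcal E_1$. Since $|L|\le\epsilon+1$ on $\mathcal E_1\cup\mathcal E_2$, the braces in (B.4) are at least
$$\eta\lambda\delta^{1-H}\{c\,c_1-C(r^{H/2}+\lambda)\},$$
with constants independent of $r$ and $\eta$. Choose $r$ small, and then $\eta$ so small that $\|m_*\|_{C^\alpha}\le B/2$. Dividing (B.4) by $2\lambda$ and letting $\lambda\to0$ proves (b). ∎

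### B.2 The squared exponential kernel

When $H=1$, Hölder functions need not belong to $\mathbb H$, so we argue differently. Let $k(t)=\exp\{-(t-2)^2/\rho'\}$, with $\rho'$ so large that $k>1/2$ on $[0,1]$ and $k,k^2,k^3\in\mathbb H$. Note that $k'>0$ on $[0,1]$. Write $U=\zeta k+V$, where $\zeta=\xi_k/\|k\|^2$ has density $f_\zeta$ and is independent of $V$.

For $z=(t,t')$ with $0\le t<t'\le1$, define
$$
\Delta_zh=\frac{h(t')-h(t)}{k(t')-k(t)},\qquad b(v)=\min_z\Big\{\frac{\epsilon}{k(t')-k(t)}-\Delta_zv\Big\},\qquad a(v)=-b(-v).
$$
Then $R(v+yk)\le\epsilon$ exactly when $a(v)\le y\le b(v)$. Both $a$ and $b$ are Lipschitz in the $C^1$ norm. Let $z(v)$ be a measurable minimizer. At this minimizer $\epsilon/\{k(t')-k(t)\}=b(v)+\Delta_zv$, so
$$|\Delta_{z(v)}h|\le C(1+\|v\|_{C^1})\|h\|_\infty. \tag{B.5}$$
From now on $v=m+V$, $a=a(v)$ and $b=b(v)$.

*Step 1: linearizing the endpoints.* Write $h=\tilde h\circ k$, where $\tilde h\in C^3(\mathbb R)$ has comparable norm. With $y_1=\{k(t)+k(t')\}/2$ and $y_2=\{k(t')-k(t)\}^2/4$,
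$$
\Delta_zh=\tfrac12\int_{-1}^1\tilde h'(y_1+u\sqrt{y_2})\,du,\qquad \Delta_zk^2=2y_1,\qquad\Delta_zk^3=3y_1^2+y_2 .
$$
The first expression is $C\|h\|_{C^3}$-Lipschitz in $(y_1,y_2)$. Therefore, with $\eta=C\|h\|_{C^3}$,
$$|\Delta_zh-\Delta_{z'}h|\le\eta\max_{i=2,3}|\Delta_zk^i-\Delta_{z'}k^i|. \tag{B.6}$$

The remainder $\mathrm{rem}(h)=b-\Delta_{z(v)}h-b(v+h)$ is nonnegative. It equals $\max_z\{\Delta_zh-\Delta_{z(v)}h-\mathrm{gap}(z)\}$, where $\mathrm{gap}(z)$ is the objective defining $b$ minus its minimum. By (B.6),
$$
\mathrm{rem}(h)\le\sum_{i=2,3}\{\mathrm{rem}(\eta k^i)+\mathrm{rem}(-\eta k^i)\}=\sum_{i=2,3}\{2b-b(v+\eta k^i)-b(v-\eta k^i)\}.
$$
Because $b(v+yk)=b(v)-y$, we may replace $V$ by $U$ on the right. By (A.1), the expectation of each second difference is $O(\eta^2)$. Thus $E\,\mathrm{rem}(h)\le C\|h\|_{C^3}^2$. In the same way, $a(v+h)=a-\Delta_{z(-v)}h$ up to an error of this order in $L^1$.

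*Step 2: the endpoints are rarely close.* The function $b-a$ is concave in $v$, unchanged by adding multiples of $k$, and positive at $v=0$. By log-concavity, $y\mapsto\log P(b-a\ge y)$ is concave. It is bounded below on $(-\infty,y_0]$ for some $y_0>0$, uniformly in $m$, because $U$ has full support in $C^1[0,1]$ and $m$ ranges over a compact subset of that space. It is therefore uniformly Lipschitz near zero, and $P(|b-a|\le\eta)\le C\eta$.

*Step 3: the expansion.* Let $F$ be bounded and Lipschitz in the supremum norm. Integrate over $\zeta$, use Step 1 when $b-a>C\|h\|_{C^1}$, and use Step 2 when $|b-a|\le C\|h\|_{C^1}$. This gives
$$
\begin{aligned}
&E[F(Z);R(Z+h)\le\epsilon]-E[F(Z);R(Z)\le\epsilon]\\
&\quad=E\big[F(v+ak)f_\zeta(a)\Delta_{z(-v)}h-F(v+bk)f_\zeta(b)\Delta_{z(v)}h;\ a<b\big]+O(\|h\|_{C^3}^2).
\end{aligned}\tag{B.7}
$$
Take $F=\Psi$. The remaining part of $G(m+h,\mu)-G(m,\mu)$ is
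$$
E[\Psi(Z+h)-\Psi(Z);R(Z+h)\le\epsilon]=\int\omega(t)h(t)\,E[\partial_s\mu(t,Z(t));R(Z)\le\epsilon]\,dt+O(\|h\|_{C^1}^2).
$$
By (B.5), the linear terms are bounded by $C\|h\|_\infty$. This proves (1) and (a).

For the bound on $q$, decompose $U$ along $k_t=k\{k-k(t)\}$ instead of $k$. This function vanishes at $t$, has derivative bounded below on $[0,1]$, and has bounded norm in $\mathbb H$, all uniformly in $t$. The trajectory (B.1) is then $\zeta k_t$ plus an independent path, and $\zeta$ has bounded density. Adding $h$ to $m$ moves the corresponding endpoints by at most $C\|h\|_{C^1}$, which gives the bound.

*Step 4: proof of (b).* Let $L(u)=u(0)-u(1)$ and $m_*=\eta\{K(\cdot,0)-K(\cdot,1)\}$, with $\eta>0$ small. By (A.1),
$$w(m_*+h)=cE[e^{\eta L(U)};R(U+h)\le\epsilon].$$
For small $h$ we may truncate $L$ at $\pm(\epsilon+1)$. Applying (B.7) with $m=0$, and using the symmetry $V\mapsto-V$, gives
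$$
\int h\,d\nu_*=-2cE\big[\sinh\{\eta L(V+bk)\}f_\zeta(b)\Delta_{z(V)}h;\ a<b\big].
$$
Write $z(V)=(t,t')$. When $a<b$, the path $V+bk$ has its minimum at $t$ and its maximum at $t'$. By (B.5) and dominated convergence,
$$
\lim_{\delta\to0}\int\phi_\delta\,d\nu_*=2cE\Big[\frac{\sinh\{\eta L(V+bk)\}f_\zeta(b)}{k(t')-k(0)};\ a<b,\ t=0\Big].
$$
On this event $L\le0$. When $\|V\|_{C^1}$ is small, which has positive probability, we have $a<b$ and the path is strictly increasing, so $t=0$ and $L=-\epsilon$. The limit is therefore negative. ∎

## Appendix C: Proofs of Theorems 1 and 3

### C.1 Upper bound

We use a standard consequence of Bernstein's inequality. The least squares estimator over a finite, uniformly bounded class $\mathcal N$ has expected squared $L^2$ error at most a constant times the sum of the squared approximation error and $n^{-1}\log|\mathcal N|$. For the treatment density, the loss is $\int f(t\mid X)^2dt-2f(T\mid X)$.

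Take $\mathcal N$ to be a supremum-norm $\eta$-net inside the relevant class in Assumption 3. For $f$ and $m$, its logarithmic size is $O(\eta^{-(p+1)/\alpha})$. For $\mu$, use a net on $|s|\le\log n$, of logarithmic size $O(\eta^{-(p+2)/\alpha}\log n)$. Optimizing $\eta$ gives $L^2$ error $O_P(n^{-\alpha/(2\alpha+p+1)})$ for $\hat f$ and $\hat m$, and $o_P(n^{-1/4})$ for $\hat\mu$.

On a $C^\alpha$ ball, Sobolev interpolation gives $\|h\|_\infty\le C\|h\|_\circ\le C\|h\|_2^{\vartheta}$ for any fixed $0<\vartheta<1-\beta/\alpha$. By Jensen's inequality and the condition on $\alpha$,
$$
\eta_n^2:=E_X\big[\|\hat m-m\|_\circ^2+\|\hat f-f\|_\infty^2\big]+\|\hat\mu-\mu\|_{L^2(P)}^2=o_P(n^{-1/2})
$$
uniformly over $\mathcal P$. The norms inside $E_X$ are taken in $t$.

Condition on the training half, and let $\hat\nu$ and $\tilde\gamma$ be computed from $(\hat m,\hat\mu)$. By scaling, smoothing on a cell $J$ produces a density bounded by $C|\hat\nu|(J)/\delta$. By Taylor's theorem, it changes the integral of $h=m-\hat m$ by at most $C\delta^\alpha|\hat\nu|(J)$. Theorem 2(a) therefore gives
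$$
\Big|\int h\tilde\gamma-\int h\,d\hat\nu\Big|\le Cb_n,\qquad\int|\tilde\gamma|\le C,\qquad\int\tilde\gamma^2\le Cnr_n^2,
$$
where $b_n=0$ if $H<1/2$ and $b_n=\delta^{\alpha+1-H}\le Cr_n$ otherwise. The last integral is at most of order $1$, $\log(1/\delta)$ and $\delta^{1-2H}$ in the three regimes.

Now compute the mean of the estimated summand $\hat\Gamma$ given $X=x$. Its second term has mean
$$\int\tilde\gamma\, h\,f/\hat f=\int h\,d\hat\nu+O(b_n+\|\hat f-f\|_\infty\|h\|_\circ).$$
By (1), its first two terms together have mean $G(m,\hat\mu)$, up to this error and $O(\|h\|_\circ^2)$. Its third term has mean
$$\int\omega\,(f/\hat f)\,E[\hat q\,(\mu-\hat\mu)\mid T=t,X=x]\,dt .$$
Replacing $f/\hat f$ by one and $\hat q$ by $q$ turns this into $G(m,\mu)-G(m,\hat\mu)$. Since $|\hat q-q|\le C\|h\|_\circ$, Cauchy–Schwarz bounds the cost of these replacements, averaged over $X$, by $C\eta_n^2$. Altogether,
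$$|E\hat\Gamma-\psi|\le C(b_n+\eta_n^2),\qquad E\hat\Gamma^2\le Cnr_n^2. \tag{C.1}$$

Chebyshev's inequality gives $\hat\psi-\psi=O_P(r_n)$ uniformly, and likewise for $\hat\pi$. Full support of $U$ and compactness of the Hölder ball give $\inf_{\mathcal P}\pi>0$. Theorem 1(a) follows. ∎

### C.2 Asymptotic normality

In both cases of Theorem 3 we have $b_n=0$, the density $f$ is bounded below, and $\int\ell^2/f\le C$. In case (ii), the last bound holds because $f\propto\ell$. The bounds on $\hat m$ and $\hat\mu$ above need only a lower bound on $f$, so in both cases the bias in (C.1) is $o_P(n^{-1/2})$.

By compactness of the Hölder balls, $L^2(P)$ consistency implies that $\sup_x\|\hat m-m\|_*$, $\sup_x\|\hat\mu-\mu\|_\diamond$ and $\sup_x\|\hat f-f\|_\infty$ tend to zero in probability. Then (B.3) and the bound on $\hat q-q$ give $\|\hat\Gamma-\Gamma\|_{L^2(P)}=o_P(1)$. Chebyshev's inequality on each half yields
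$$\hat\psi=n^{-1}\sum_{i=1}^n\Gamma(Y_i,S_i,T_i,X_i)+o_P(n^{-1/2}),$$
and similarly for $\hat\pi$. The central limit theorem and the delta method complete the proof. ∎

### C.3 Lower bound

We first construct $h=h_n$, of small $C^\alpha$ norm, with
$$
\int h^2\le C/n,\qquad\Big|\int h\,d\nu_*\Big|\ge c\,r_n,\qquad\|h\|_\circ^2=o(r_n). \tag{C.2}
$$
In each case, the middle inequality follows from Theorem 2(b).

- If $H<1/2$, take $h=n^{-1/2}\phi_{\delta_0}$.
- If $H>1/2$, take $h=c_0\delta^\alpha\phi_\delta$, with $\delta=n^{-1/(2\alpha+1)}$ and $c_0$ small. Then $\|h\|_\circ^2$ is $O(\delta^{2\alpha-2H})$ for $H<1$ and $O(\delta^{2\alpha-6})$ for $H=1$. Both are $o(r_n)$ under Assumption 3.
- If $H=1/2$, choose $j_0$ with $2^{-j_0}\le\delta_0$, let $J=\lfloor\log_2n/(4\alpha+2)\rfloor$, and take
$$h=(nJ)^{-1/2}\sum_{j=j_0+1}^{j_0+J}2^{j/2}\phi_{2^{-j}}.$$
Then $\int h^2\le C(nJ)^{-1}\sum_{i,j}2^{-|i-j|/2}\le C/n$. Also $\|h\|_{C^\alpha}\le Cn^{-1/4}$ and $-\int h\,d\nu_*\ge c(J/n)^{1/2}$.

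Let $T$ and $X$ be independent and uniform, and put $\bar X=X_1-1/2$. Let $Y(t)$ equal $\omega_0(t)\bar X$ plus independent standard normal noise, where $\omega_0$ is smooth with small $C^\alpha$ norm and $\int\omega\omega_0\ne0$.

For $\pi$, compare the means $m_*$ and $m_*+h$. By (1) and (C.2), the two values of $\pi$ differ by at least $cr_n$.

For $\theta$, compare $m_*$ and $m_*+\bar Xh$. Under the first, $\theta=0$. Under the second, (1) gives
$$
\psi=\Big(\int\omega\omega_0\Big)E[\bar Xw(m_*+\bar Xh)]=\frac1{12}\Big(\int\omega\omega_0\Big)\int h\,d\nu_*+o(r_n),
$$
so $|\theta|\ge|\psi|\ge cr_n$.

In each comparison, both laws belong to $\mathcal P$ and share $f$, $\mu$ and the law of $X$. The Kullback–Leibler divergence between the two samples is at most $n\int h^2/\{2K(0,0)\}\le C$. Any test between them therefore has maximal error probability at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). This proves Theorem 1(b). ∎
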